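\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RBT}{R_{\rm BT}}
\newcommand{\Po}{P_{\rm out}}
\newcommand{\ee}{\mathsf{e}}

\begin{document}
\allowdisplaybreaks
\title{Asymptotically Tight Outage Bounds for Integer-Forcing Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integer-forcing source coding compresses $K$ correlated real Gaussian sources at equal rates. Domanovitz and Erez studied the scheme after a Haar-distributed orthonormal transformation of the sources. They showed that, for every covariance matrix, its sum rate exceeds the Berger--Tung benchmark by more than $\Delta R$ bits with probability at most $c(K)2^{-\Delta R}$, where $\log c(K)=K\log K+O(K)$. We show that the smallest constant for which such a bound holds is $(K/(2\pi e))^{K/2}\,2^{o(K)}$ as $K\to\infty$. For any fixed outage probability in $(0,1)$, the excess rate needed in the worst case over all covariance matrices is $\frac K2\log\frac{K}{2\pi e}+o(K)$. Neither successive decoding nor any other covariance-independent ensemble of $K\times K$ orthonormal precoders lowers this by more than $o(K)$. The upper bound places no restriction on the condition number or on the rate. The results are asymptotic in $K$, and the $o(K)$ term is not made explicit.
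\end{abstract}

\section{Introduction}

Integer-forcing (IF) source coding, due to Ordentlich and Erez \cite{OE}, is a lattice scheme for distributed lossy compression in which all encoders work at one rate. The decoder reconstructs $K$ linearly independent integer combinations of the quantized sources. The rate is set by the largest variance among these combinations, that is, by the last successive minimum of a lattice attached to the covariance matrix.

For some covariance matrices this rate is arbitrarily far from the Berger--Tung benchmark $\RBT$. Domanovitz and Erez \cite[Theorem~2]{DE} proved that such matrices are rare. If the sources are precoded by a matrix from the circular real ensemble (CRE), the Haar measure on orthonormal matrices, then the sum rate exceeds $\RBT+\Delta R$ with probability at most $c(K)2^{-\Delta R}$. Their constant satisfies $\log c(K)=K\log K+O(K)$. The proof, like its channel coding counterpart \cite{DEch}, combines a transference inequality with a union bound over the dual lattice. El Bakoury and Nazer \cite{EN} used this estimate to analyze uplink cloud radio access networks.

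In this paper we prove the same inequality with
\begin{align}
\log c(K)=\frac K2\log\frac{K}{2\pi e}+o(K),
\label{eq:intro}
\end{align}
and we show that \eqref{eq:intro} is optimal up to the $o(K)$ term. Thus the leading term of the guaranteed excess rate is halved and the linear term is identified. At a fixed outage probability, the worst-case loss is $\frac12\log K-2.047\ldots+o(1)$ bits per source.

The value in \eqref{eq:intro} is the one suggested by lattices drawn from the Haar--Siegel measure. For those lattices, the mean value formulas of Siegel \cite{Siegel} and Rogers \cite{Rogers55} control the successive minima; see also \cite{Sod}. These formulas do not apply to a CRE-precoded source, whose lattice has a prescribed spectrum and can be as structured as $\Z^K$. For Haar-rotated matrices of bounded condition number, Li \cite{Li} recently determined the limiting Cholesky pivots. In the present setting this describes successive decoding with the identity as the integer matrix, whose worst-case loss grows with the condition number. Here the integer matrix is optimized, and the bound is uniform over all spectra.

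To reach the constant $2\pi e$ we count short vectors of the lattice itself. Several of the devices we use have precedents. Combining a second moment bound with concentration goes back to Frieze \cite{Frieze}, and the gain from small overlaps is familiar from Talagrand's work on spin glasses \cite{Tal}. Finding integer solutions by separating low and high frequencies appears in \cite{KLP,HR}. Adding random cosets to a lattice is used for covering problems in \cite{Rogers59,ORW}. A first moment over dense sublattices was applied to Haar--Siegel lattices in \cite{SW}. For large excess rates we rely on the covering bound of Regev and Stephens-Davidowitz \cite{RS} and the slicing theorem of Klartag and Lehec \cite{KL}.

Section~\ref{sec:form} sets up the problem and lists the results we quote. Section~\ref{sec:upper} derives the upper bound from three lemmas and applies it to relay networks. Section~\ref{sec:lower} proves the matching lower bound. The lemmas are proved in the appendices.

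\section{Problem Formulation and Background}
\label{sec:form}

\subsection{Compound Source Model and Integer-Forcing Rates}

We use the model of \cite{DE}. There are $K\ge2$ real Gaussian sources with covariance matrix $\m K_{\bf xx}$, and the distortion is normalized to one. Rates are in bits, and $\log$ has base $2$. The benchmark and the sum rate of IF source coding \cite{OE} are
\begin{align}
\RBT=\frac12\log\det(\m I+\m K_{\bf xx}),\qquad
R_{\rm IF}=\frac K2\log\min_{\m A}\max_{k}\ a_k^T(\m I+\m K_{\bf xx})a_k .
\end{align}
Here $\m A$ ranges over nonsingular integer matrices with rows $a_k^T$. The rate $R_{\rm IF\text{-}SUC}$ of successive IF \cite{HN} is obtained by replacing $a_k^T(\m I+\m K_{\bf xx})a_k$ with the square of the $k$th diagonal entry of the Cholesky factor of $\m A(\m I+\m K_{\bf xx})\m A^T$.

An orthonormal precoder $\m P$ replaces $\m K_{\bf xx}$ by $\m P\m K_{\bf xx}\m P^T$. For a given scheme and precoder ensemble, $P^{\rm WC}_{\rm out}(\RBT,\Delta R)$ is the probability that the rate exceeds $\RBT+\Delta R$, in the worst case over all covariance matrices with benchmark $\RBT$.

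Let $\m D$ be the diagonal matrix of eigenvalues of $\m I+\m K_{\bf xx}$. Under CRE precoding the relevant lattice is $\Lambda=\m D^{1/2}\m U\Z^K$, where $\m U$ always denotes a Haar orthonormal matrix. In terms of its successive minima,
\begin{align}
K\log\lambda_1(\Lambda)\le R_{\rm IF\text{-}SUC}\le R_{\rm IF}=K\log\lambda_K(\Lambda).
\label{eq:minima}
\end{align}

\subsection{Outage as a Geometric Event}

In geometric statements we write $n=K$. The ball of radius $r$ about the origin is $\B_r$, the volume of a set $Q$ is $|Q|$, and $v_n=|\B_1|$. Thus
\begin{align}
\log\frac1{v_n}=\frac n2\log\frac{n}{2\pi e}+O(\log n).
\label{eq:vn}
\end{align}
Ellipsoids are centered at the origin, and $\|\cdot\|_E$ is the norm with unit ball $E$. Define
\begin{align}
\Po(E)=\Pr\big(\m U\Z^n\cap E\text{ does not span }\R^n\big).
\end{align}
This quantity depends only on the semi-axes of $E$, and it cannot increase when they grow. By \eqref{eq:minima}, the ellipsoid $E=\{x:x^T\m Dx\le2^{2(\RBT+\Delta R)/n}\}$ satisfies
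\begin{align}
\Pr(R_{\rm IF}>\RBT+\Delta R)=\Po(E),\qquad |E|=v_n2^{\Delta R}.
\label{eq:dict}
\end{align}

We put
\begin{align}
\ell=\ln n,\qquad \omega=n/\sqrt\ell,\qquad \theta=1+2/\sqrt\ell,\qquad \ee(t)=e^{2\pi it}.
\end{align}
Asymptotic notation refers to $n\to\infty$. It is uniform over the ellipsoids under consideration, but may depend on fixed parameters such as $\varepsilon$. A quantity is \emph{negligible} if, for every fixed $C$, it is at most $e^{-Cn}$ for all large $n$. The density of $\mathcal N(0,\beta^2\m I)$ is denoted by $\gamma_\beta$.

\subsection{Quoted Results}

\begin{itemize}
\item[(Q1)] A lattice is \emph{stable} if its determinant is $1$ and all its sublattices have determinant at least $1$. A stable lattice of rank $k$ has covering radius $\mu\le C\sqrt k$ with $C$ absolute. This is proved in \cite[Section~6]{RS} given a bounded slicing constant, and that bound is the theorem of \cite{KL}.
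\item[(Q2)] Every lattice has a canonical filtration $\{0\}=\Lambda_0\subset\dots\subset\Lambda_r=\Lambda$. Each $\Lambda_i/\Lambda_{i-1}$ is a stable lattice scaled by some $\alpha_i$, with $\alpha_1<\dots<\alpha_r$. Moreover $\mu(\Lambda)^2\le\sum_i\mu(\Lambda_i/\Lambda_{i-1})^2$; see \cite{RS}. We also use the elementary inequality $\lambda_n\le2\mu$.
\item[(Q3)] Let $\det\m G=1$, let $F$ be a uniformly random $k$-dimensional subspace of $\R^n$, and let $J$ be the factor by which $\m G$ scales volume on $F$. Then $\E J^{-n}=1$ \cite{FT}.
\item[(Q4)] If two subsets of $SO(n)$ are at Frobenius distance at least $t$, the product of their Haar measures is at most $Ce^{-cnt^2}$, with $C,c>0$ absolute \cite{GM}.
\item[(Q5)] Let $f$ be analytic on $|z|\le2eR$ with $f(0)=1$, and let $0<\eta<1$. Outside discs whose radii sum to at most $4\eta R$, every $z$ with $|z|\le R$ satisfies
$\ln|f(z)|\ge-\big(2+\ln\frac{3e}{2\eta}\big)\ln\max_{|z'|\le2eR}|f(z')|$ \cite[Chapter~I, Theorem~11]{Levin}.
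\end{itemize}
Finally, the Brunn--Minkowski inequality gives, for every convex $Q$ and every $x$,
\begin{align}
|Q\cap(x+\B_r)|\le\big|\tfrac12(Q-Q)\cap\B_r\big| .
\label{eq:BM}
\end{align}

\section{Upper Bound on the Outage Probability under CRE Precoding}
\label{sec:upper}

In view of \eqref{eq:dict}, the goal is to show that $\Po(E)\le e^{o(n)}/|E|$. The first lemma takes care of ellipsoids of very large volume.

\begin{lemma}
\label{lem:tail}
There is an absolute constant $C_0$ such that, for all $n\ge2$, all $\m G$ with $\det\m G=1$ and all $t\ge C_0\sqrt n$,
\begin{align}
\Pr\big(\mu(\m G\m U\Z^n)>t\big)\le\big(C_0n^{1/4}/t\big)^n .
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

For the other ellipsoids we must take into account that $\Z^n$ has far more short vectors than volume predicts. Let $\vartheta(s)=\sum_{j\in\Z}e^{-sj^2}$. For an integer $d\in[n/2,n]$, regard $\Z^d$ as the integer vectors of $\R^n$ supported on the first $d$ coordinates, and define
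\begin{align}
N_d(r)=\inf_{s>0}e^{sr^2}\vartheta(s)^d,\qquad
h_d(r)=\frac{N_d(r)}{|\B_r|},\qquad
M_d(E)=\sup_{r>0}h_d(r)\,|E\cap\B_r| .
\end{align}
The subscript is omitted when $d=n$. The number $M_d(E)$ serves as a proxy for the expected number of points of $\m U\Z^d$ in $E$. To isolate the contribution of short integer vectors, define the ellipsoid $E^\flat\subset E$ by
\begin{align}
\|x\|_{E^\flat}^2=\|x\|_E^2+\frac{\|x\|^2}{n\ell^{12}} .
\end{align}
Its semi-axes are at most $\ell^6\sqrt n$. The next two lemmas are useful when $M(E^\flat)$ is small and large, respectively.

\begin{lemma}
\label{lem:few}
For every ellipsoid $E\subset\R^n$, up to an additive negligible term,
\begin{align}
\Po(\theta E)\le e^{o(n)}\,\frac{M(E^\flat)}{|E|}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:few}.
\end{proof}

\begin{lemma}
\label{lem:many}
Fix $\varepsilon>0$. If all semi-axes of $E$ are at most $\ell^6\sqrt n$ and $M(E)\ge e^{\varepsilon n}$, then $\Po(\theta E)$ is negligible.
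\end{lemma}
\begin{proof}
See Appendices~\ref{app:count} and~\ref{app:many}.
\end{proof}

Together the three lemmas give the main result.

\begin{theorem}
\label{thm:main}
There is a sequence $\delta_K\to0$ such that, for every $K\ge2$, every covariance matrix of $K$ real sources and every $\Delta R$, CRE precoding gives
\begin{align}
\Pr\big(R_{\rm IF}>\RBT+\Delta R\big)\le\Big(\frac{K}{2\pi e}\Big)^{K/2}2^{\delta_KK}\,2^{-\Delta R}.
\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:vn} and \eqref{eq:dict}, it suffices to show that $\sup_E|E|\Po(E)$ is finite for each $n$ and is at most $e^{o(n)}$.

Choose an absolute $C_1$ with $v_n(2C_0\sqrt n)^n\le C_1^n$ for all $n$. If $|E|\ge C_1^n$, then Lemma~\ref{lem:tail} and $\lambda_n\le2\mu$ give
\begin{align}
|E|\Po(E)\le(2C_0n^{1/4})^nv_n,
\end{align}
which is at most $1$ for large $n$. Since $|E|\Po(E)\le C_1^n$ for all other $E$, the supremum is finite.

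Now fix $\varepsilon>0$, let $|E|<C_1^n$, and write $E=\theta E_0$. Then $|E|=e^{o(n)}|E_0|$, and $|E|$ times a negligible quantity is at most $1$ for large $n$. If $M(E_0^\flat)<e^{\varepsilon n}$, Lemma~\ref{lem:few} gives $|E|\Po(E)\le e^{\varepsilon n+o(n)}$. Otherwise $\Po(E)\le\Po(\theta E_0^\flat)$, which is negligible by Lemma~\ref{lem:many}. Hence the supremum is at most $e^{2\varepsilon n}$ for all large $n$, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Application: Relays in a Cloud Radio Access Network}

Suppose $K$ relays observe Gaussian users through a real channel matrix $\m H$ with i.i.d.\ zero-mean Gaussian entries, so that $\m K_{\bf xx}=\mathsf{SNR}\,\m H\m H^T+\m I$. As observed in \cite{DE}, the law of this matrix is invariant under orthonormal conjugation, so no precoder is needed. Conditioning on its eigenvalues shows that \eqref{eq:main} holds for fully distributed IF compression, with $\RBT$ the benchmark of the realized channel. The constant does not depend on the number of users or on the signal-to-noise ratio.

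\section{Lower Bound on the Outage Probability under Orthonormal Precoding}
\label{sec:lower}

The converse is a first moment argument of Minkowski--Hlawka type, applied to a source of rank one.

\begin{theorem}
\label{thm:conv}
Let $K\ge2$ and fix $\Delta R$. For all sufficiently large $\RBT$, and for every distribution of $K\times K$ orthonormal precoders that does not depend on the covariance matrix, both IF and successive IF satisfy
\begin{align}
P^{\rm WC}_{\rm out}(\RBT,\Delta R)\ge1-v_K2^{\Delta R}.
\end{align}
\end{theorem}

\begin{proof}
Take $\m D={\rm diag}(2^{2\RBT},1,\dots,1)$ and draw the eigenvectors of $\m K_{\bf xx}$ from the CRE. They remain Haar distributed after precoding, and the worst case is at least the average. Let $E$ be as in \eqref{eq:dict}. By \eqref{eq:minima}, both schemes are in outage unless $E$ contains a nonzero point of $\m U\Z^n$.

Let $u$ be a uniform unit vector and $\rho=1/\|u\|_E$, so that $\E\, v_n\rho^n=|E|$. The expected number of nonzero points of $\m U\Z^n$ in $E$ equals the expected number of nonzero integer points in $\B_\rho$. For $r\ge n^{3/2}$, the ball $\B_r$ contains at most $v_n(r+\sqrt n/2)^n\le\sqrt e\,v_nr^n$ integer points. So the expectation is at most
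\begin{align}
\sqrt e\,|E|+(2n^{3/2}+1)^n\Pr(\rho\ge1).
\end{align}
The event $\rho\ge1$ forces $|u_1|\le2^{(\RBT+\Delta R)/n-\RBT}$, so its probability tends to zero as $\RBT\to\infty$. The expectation is therefore eventually at most $2|E|$. Nonzero points come in pairs, so one exists with probability at most $|E|=v_K2^{\Delta R}$.
\end{proof}

\begin{corollary}
Consider IF or successive IF with CRE precoding, and let $K\to\infty$.
\begin{enumerate}
\item The smallest $c(K)$ such that $P^{\rm WC}_{\rm out}(\RBT,\Delta R)\le c(K)2^{-\Delta R}$ for all $\RBT$ and $\Delta R$ satisfies \eqref{eq:intro}.
\item For fixed $\epsilon\in(0,1)$, the infimum of those $\Delta R$ with $\sup_{\RBT}P^{\rm WC}_{\rm out}(\RBT,\Delta R)\le\epsilon$ is $\frac K2\log\frac K{2\pi e}+o(K)$.
\end{enumerate}
The lower bounds hold for every precoder distribution allowed in Theorem~\ref{thm:conv}.
\end{corollary}

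\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and \eqref{eq:minima}. Theorem~\ref{thm:conv} with $v_K2^{\Delta R}=1/2$ gives $c(K)\ge1/(4v_K)$. It also shows that outage at most $\epsilon$ requires $2^{\Delta R}\ge(1-\epsilon)/v_K$. Now use \eqref{eq:vn}.
\end{proof}

\section{Summary}

For real Gaussian sources and a fixed outage probability, the worst-case excess rate of CRE-precoded IF source coding is $\frac K2\log\frac K{2\pi e}+o(K)$. Up to $o(K)$, sources of rank one at high rate are the worst case, and the CRE is as good as any covariance-independent ensemble of $K\times K$ orthonormal precoders. The analysis is asymptotic. It gives no numerical improvement over \cite{DE} for a specified $K$, and it does not address the complexity of finding the integer matrix. Whether the $o(K)$ term can be reduced to $O(\log K)$ is left open.

\appendices

\section{Proof of Lemma~\ref{lem:tail}}
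\label{app:tail}

We first show that $\Z^n$ has at most $6^{kn}x^n$ primitive sublattices of rank $k$ and determinant at most $x$. (The asymptotic count for fixed $n$ is due to Schmidt \cite{Schmidt}.) Take a basis of such a sublattice, and choose $k$ coordinates whose minor has the largest absolute value $j$. By the Cauchy--Binet formula, $j\le x$. The projection onto these coordinates is a subgroup $\Gamma\subset\Z^k$ of index $j$. Each remaining coordinate is given by an element of $\Gamma^*$, and by Cramer's rule this element lies in $[-1,1]^k$. There are at most $3^kj$ such elements. By the Hermite normal form, the number of choices of $\Gamma$ is
\begin{align}
\sum_{d_1\cdots d_k\le x}\ \prod_{i}d_i^{\,i-1}\le x^k\prod_{i=2}^k\zeta(i)\le3x^k .
\end{align}
The total is at most $\binom nk3x^k(3^kx)^{n-k}\le6^{kn}x^n$.

Let $\Lambda=\m G\m U\Z^n$, so that $\Lambda^*=\m G^{-T}\m U\Z^n$. By (Q3), the expected number of primitive rank-$k$ sublattices of $\Lambda^*$ with determinant at most $x$ is at most $\E\,6^{kn}(x/J)^n=6^{kn}x^n$. Let $t\ge12\sqrt n$ and $t_k=t(nk)^{-1/4}\ge12$. The probability that, for some $k$, there is such a sublattice with determinant at most $t_k^{-k}$ is at most
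\begin{align}
\sum_{k=1}^n\Big(\frac6{t_k}\Big)^{kn}\le\Big(\sum_{k\ge1}2^{1-k}\,\frac{6(nk)^{1/4}}t\Big)^n\le\Big(\frac{24n^{1/4}}t\Big)^n .
\end{align}

Suppose there is none, and take the filtration (Q2). Let $k_i$ be the rank of $\Lambda/\Lambda_{i-1}$, with $k_{r+1}=0$. This quotient has determinant at least $\alpha_i^{k_i}$, and its dual is a primitive sublattice of $\Lambda^*$. Hence $\alpha_i\le t_{k_i}$. Since $t_k$ decreases in $k$, (Q1) gives
\begin{align}
\mu(\Lambda)^2\le C^2\sum_i(k_i-k_{i+1})\,t_{k_i}^2\le C^2\sum_{k=1}^nt_k^2\le2C^2t^2 .
\end{align}
Rescaling $t$ proves the lemma.

\section{Auxiliary Estimates}
\label{app:aux}

\subsection{Properties of the Counting Functions}

\emph{(P1) Every ball of radius $r$ contains at most $N_d(r)$ points of $\Z^d$, and $\B_r$ contains at least $e^{-O(\sqrt n)}N_d(r)$ of them.}

The upper bound follows from $\sum_je^{-s(j+x)^2}\le\vartheta(s)$, a consequence of Poisson summation. For the lower bound, give $a\in\Z^d$ probability proportional to $e^{-s\|a\|^2}$. Let $m_s$ and $\sigma_s$ be the mean and standard deviation of $\|a\|^2$. The continuous function $s^2{\rm Var}(a_1^2)$ tends to $1/2$ as $s\to0$ and to $0$ as $s\to\infty$, so $s\sigma_s=O(\sqrt n)$. Choose $s$ with $m_s+2\sigma_s=r^2$. By Chebyshev's inequality, $\B_r$ contains at least $\frac34e^{s(r^2-4\sigma_s)}\vartheta(s)^d$ points.

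\emph{(P2) $N_d$ is increasing and $h_d$ is nonincreasing. For each $c_0>0$ there is $\kappa>0$ such that $N_d(\lambda r)\le\lambda^{\kappa n}N_d(r)$ whenever $r\ge c_0\sqrt n$ and $\lambda\in[\frac12,1]$.}

The minimizing $s$ solves $m_s=r^2$, and the derivative of $\ln N_d$ with respect to $\ln r$ is $d\cdot2s\,\E a_1^2$. The factor $2s\,\E a_1^2$ is at most $1$, because $\sqrt s\,\vartheta(s)$ is increasing by Poisson summation. It is positive and continuous, and it tends to $1$ as $s\to0$. So it is bounded away from zero when $s$ is bounded above, as is the case for $r\ge c_0\sqrt n/2$.

\emph{(P3) We have $h\ge1$, $N_d(t\sqrt n)\le(e^t\vartheta(1/t))^n$ and $h_d(t\sqrt n)\le O(\sqrt n)(1+1/t)^n$.}

The first bound follows by averaging (P1) over centers. For the others take $s=1/t$ and $s=1/(2t^2)$, and use $\vartheta(s)\le1+\sqrt{\pi/s}$. Note that $e^t\vartheta(1/t)\to1$ as $t\to0$. In particular, $N_d(r)\ge e^{\varepsilon n/2}$ forces $r\ge c_0\sqrt n$ for some $c_0=c_0(\varepsilon)>0$.

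\emph{(P4) $M_d$ is monotone and rotation invariant, $M_d(E)\ge1$, and $M(E)\ge|E|$. If $\|\m T^{-1}\|\le1$, then $M_d(\m TE)\le|\det\m T|\,M_d(E)$.}

The two lower bounds follow by letting $r\to0$ and $r\to\infty$. The last claim holds because $\m T^{-1}\B_r\subset\B_r$.

\emph{(P5) If $M_d(E)\ge e^{\varepsilon n}$, then $M_d(\lambda E)\le\lambda^{\kappa n}M_d(E)$ for $\lambda\in[\frac12,1]$, where $\kappa=\kappa(\varepsilon)>0$.}

Indeed, $M_d(\lambda E)=\sup_rN_d(\lambda r)|E\cap\B_r|/|\B_r|$. For $r\ge c_0(\varepsilon)\sqrt n$ use (P2). Smaller $r$ contribute at most $e^{\varepsilon n/2}\le e^{-\varepsilon n/2}M_d(E)$.

\subsection{Adding Noise to the Precoder}

Call an almost surely invertible random matrix $\m B$ \emph{nearly Haar} if it has two properties. Its law is invariant under right multiplication by orthonormal matrices, and its singular values lie in $[1-\ell^{-1/2},1+\ell^{-1/2}]$ outside a negligible event.

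In the polar decomposition $\m B=\m V\m U'$ with $\m V=(\m B\m B^T)^{1/2}$, the factor $\m U'$ is then Haar and independent of $\m V$. Also, $\m Ba\in E$ if and only if $\m U'a\in\m V^{-1}E$. Outside the negligible event, each ordered semi-axis of $\m V^{-1}E$ is between $(1+\ell^{-1/2})^{-1}$ and $(1-\ell^{-1/2})^{-1}$ times that of $E$. By (P4), replacing $E$ with $\m V^{-1}E$ therefore changes $|E|$, $M_d(E)$ and $M(E^\flat)$ by factors $e^{O(\omega)}$. Conditioning on $\m V$ also shows that, for large $n$,
\begin{align}
\Po(\theta E)\le2\Pr\big(\m B\Z^n\cap(1+4/\ell)E\text{ does not span }\R^n\big).
\label{eq:transfer}
\end{align}
This lets us add Gaussian noise to $\m U$ in the analysis; the scheme itself is unchanged. We will use the standard fact that a standard Gaussian matrix with at most $n$ rows and columns has norm at most $\frac12\sqrt{n\ell}$ outside a negligible event.

\section{Proof of Lemma~\ref{lem:few}}
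\label{app:few}

Put $q=\lceil\ell^3\sqrt n\rceil$, $p=qn^5$ and $\Gamma=\Z^{n-1}\times p\Z$. Let $x$ be an independent random vector with $x_n=0$, whose other coordinates are independent and uniform on $n^{-5}\Z\cap[0,1)$. Call a quantity \emph{admissible} if it is at most $e^{o(n)}M(E^\flat)/|E|$ plus a negligible term. We prove the following statement for every $E$:
\begin{align}
\Pr\big(\m U(\Gamma+x+qe_n)\cap(1+4/\ell)E\text{ does not span }\R^n\big)\ \text{ is admissible.}
\label{eq:claim}
\end{align}

\subsection{Reduction to a Random Coset}

We first check that \eqref{eq:claim} implies the lemma. Let $\m W$ be an independent $n\times n$ standard Gaussian matrix, and put
\begin{align}
\m B=\m U+\frac{\m W}{\ell\sqrt n},\qquad \m T=\m I+\frac{xe_n^T}{q}.
\end{align}
Then $\m B$ is nearly Haar and $\det\m T=1$. Since $n^5x$ is an integer vector, $\m T\Z^n\supset\Gamma+x+qe_n$. Applying \eqref{eq:claim} to $\m V^{-1}E$ shows that $\m B\m T\Z^n\cap(1+4/\ell)E$ spans, except with admissible probability.

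Given $\m U$ and $x$, the density of $\m B$ at $\m Y$ is proportional to $\exp(-n\ell^2\|\m Y-\m U\|_F^2/2)$. The density of $\m B\m T$ at $\m Y$ equals that of $\m B$ at $\m Y\m T^{-1}$. Suppose that $\|\m Y-\m U\|\le1$ in operator norm. Then $\m Y\m T^{-1}-\m Y$ has rank at most one and norm at most $2\ell^{-3}$, so the two densities agree up to a factor $e^{O(n/\ell)}$. The event $\|\m B-\m U\|>1$ is negligible. Hence $\m B\Z^n\cap(1+4/\ell)E$ also spans, except with admissible probability, and \eqref{eq:transfer} gives the lemma.

To prove \eqref{eq:claim} we may assume $|E|\ge1$. Write $E=\m G^{-1}\B_1$ with $\m G={\rm diag}(1/s_i)$. Let $\lambda$ be independent with $\lambda^n$ uniform on $[1,2]$, and put $\m L=\lambda\m G\m U$. For a polynomial $f$, define a function on the torus $\R^n/\m L\Gamma$ by
\begin{align}
Z_f(c)=\frac{\det(\m L\Gamma)}{v_n}\sum_{y\in(\m L\Gamma+c)\cap\B_1}f(y).
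\end{align}
Its Fourier coefficients are indexed by $w=(w',w_n)\in\Gamma^*=\Z^{n-1}\times p^{-1}\Z$. They equal $\tilde f(\m L^{-T}w)$, where $\tilde f(\xi)=v_n^{-1}\int_{\B_1}f(y)\ee(-\ip\xi y)\,dy$. Split
\begin{align}
Z_f=Z_f^0+Z_f^{\rm lo}+Z_f^{\rm hi}.
\end{align}
Here $Z_f^0$ collects the terms with $w'=0$, $Z_f^{\rm lo}$ collects the other terms with $\|w\|^2\le n/\ell$, and $Z_f^{\rm hi}$ is the rest. By (P1), $\Gamma^*$ has at most $pN(r)$ points in $\B_r$. By (P3), only $e^{o(n)}$ of its points satisfy $\|w\|^2\le n/\ell$. In the next two subsections, $f$ is a monomial of degree at most two.

\subsection{Low Frequencies}

Let $g$ be a standard Gaussian vector and $u=g/\|g\|$. The event $\|g\|^2\le2n$ is independent of $u$ and has probability at least $1/2$. So
\begin{align}
\Pr\big(\|\m G^{-1}u\|\le2\ell^4\sqrt n\big)
&\le2e^{4n/\ell^4}\,\E\exp\Big(-\frac{\|\m G^{-1}g\|^2}{2n\ell^{12}}\Big)\nonumber\\
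&=2e^{4n/\ell^4}\prod_i\Big(1+\frac{s_i^2}{n\ell^{12}}\Big)^{-1/2}
=e^{o(n)}\frac{|E^\flat|}{|E|}.
\end{align}
By a union bound and (P4), except with admissible probability,
\begin{align}
\|\m L^{-T}w\|\ge\ell^4\sqrt n\,\|w\|\quad\text{for all }w\in\Gamma^*\text{ with }\|w\|^2\le n/\ell.
\label{eq:dual}
\end{align}

Integrating over slices orthogonal to $\xi$ gives
\begin{align}
\tilde f(\xi)=\frac{v_{n-1}}{v_n}\int_{-1}^1f_1(t)(1-t^2)^{(n-1)/2}\ee(-\|\xi\|t)\,dt,
\end{align}
where $f_1$ is a polynomial of degree at most two, bounded by $1$ on $[-1,1]$. Move the path to the other three sides of the rectangle of depth $b=\min(\|\xi\|/n,1/4)$ in the lower half-plane. We have $|1-t^2|\le1+b^2$ on the horizontal side and $|1-t^2|\le0.6$ on the vertical sides. Hence, for an absolute $c_1>0$,
\begin{align}
|\tilde f(\xi)|\le O(\sqrt n)\exp\big(-c_1\min(\|\xi\|^2/n,\,n)\big).
\end{align}
On the event \eqref{eq:dual} it follows that
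\begin{align}
\sup_c|Z_f^{\rm lo}(c)|\le n^{O(1)}\sum_{w'\ne0}e^{-c_1\ell^8\|w'\|^2}+e^{o(n)-c_1n}\le n^{-20}.
\label{eq:lo}
\end{align}

\subsection{High Frequencies}

Put $F(z)=f(\m Gz)1_E(z)/|E|$ and $\chi_w=\lambda^{-1}\m Uw$. Then $\tilde f(\m L^{-T}w)=\hat F(\chi_w)$ and $|F|\le1_E/|E|$. We show that
\begin{align}
\E\sum_{w\in\Gamma^*:\ \|w\|^2>n/\ell}|\hat F(\chi_w)|^2\quad\text{is admissible.}
\label{eq:hi}
\end{align}

For $a\ne0$, the point $\lambda\m Ua$ is uniform on the shell $\|a\|\le\|z\|\le2^{1/n}\|a\|$. By (P1), the densities of these points, summed over $a\in\Z^n\setminus\{0\}$, are at most $2h(\|z\|)$ and vanish for $\|z\|<1$. Similarly, $\chi_w$ has density at most $4/|\B_{\|w\|}|$ on the shell $2^{-1/n}\|w\|\le\|\chi\|\le\|w\|$. By (P1) and (P2), these densities sum to at most $8p\,h(\|\chi\|)$. By Parseval's identity and (P3), the terms of \eqref{eq:hi} with $\|w\|>\ell\sqrt n$ contribute at most
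\begin{align}
8p\,h(\ell\sqrt n/2)/|E|=e^{o(n)}/|E| .
\end{align}

Let $\beta=\ell^{-2}$. For the remaining terms, $e^{-2\pi^2\beta^2\|\chi_w\|^2}\ge e^{-o(n)}$. They therefore contribute at most $e^{o(n)}\int R(z)|\Phi(z)|\,dz$, where
\begin{align}
R(z)=\frac{|E\cap(E+z)|}{|E|^2},\qquad
\Phi(z)=\E\sum_{\|w\|^2>n/\ell}e^{-2\pi^2\beta^2\|\chi_w\|^2}\ee(\ip{\chi_w}z).
\end{align}
Note that $\int R=1$.

Suppose first that $\|z\|>\ell^5\sqrt n$. For a uniform unit vector $u$, the bound $|J_{n/2-1}|\le1$ on the Bessel function gives
\begin{align}
|\E\,\ee(\ip uy)|\le\Gamma(n/2)(\pi\|y\|)^{1-n/2}\le(n/\|y\|)^{n/2-1}.
\end{align}
The Gaussian weights in $\Phi$ sum to at most $p\cdot O(\ell^2)^n$. Hence $|\Phi(z)|\le p\cdot O(\ell^2)^n(2\ell^{-4.5})^{n/2-1}$, which is negligible.

The integral over $\|z\|\le\ell^5\sqrt n$ is at most $|E|^{-1}\sup_Q\int_Q|\Phi|$, where $Q$ ranges over the convex sets $(E+y)\cap\B_{\ell^5\sqrt n}$. Each of them satisfies $\frac12(Q-Q)\subset(1+\ell^{-2})E^\flat$. By \eqref{eq:BM} and (P4), every translate $Q'$ of $Q$ satisfies
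\begin{align}
h(r)\,|Q'\cap\B_r|\le e^{o(n)}M(E^\flat)\ \text{ for all }r,\qquad |Q'|\le h(n)|Q'|\le e^{o(n)}M(E^\flat).
\end{align}
Cover $\B_n\setminus\B_1$ by $O(n\ell)$ shells with radius ratio $2^{1/n}$. On each shell $h$ varies by at most a factor $2$, and $h\le h(n)$ outside $\B_n$. Thus $\int_{Q'\setminus\B_1}h(\|z\|)\,dz\le e^{o(n)}M(E^\flat)$.

Restoring the $e^{o(n)}$ omitted terms of $\Phi$ and applying Poisson summation gives
\begin{align}
|\Phi(z)|\le e^{o(n)}+2p\,\E\sum_{a\in\Z^n}\gamma_\beta(z-\lambda\m Ua).
\end{align}
Consequently
\begin{align}
\int_Q|\Phi|\le e^{o(n)}|Q|+2p\Big(1+2\sup_{Q'}\int_{Q'\setminus\B_1}h(\|z\|)\,dz\Big)\le e^{o(n)}M(E^\flat).
\end{align}
This proves \eqref{eq:hi}.

\subsection{The Main Term}

Let $H=\m L(\R^{n-1}\times\{0\})$, and let $\nu$ be the unit normal of $H$ with $\tau=\ip\nu{\m Le_n}>0$. Since $\tau=1/\|\m L^{-T}e_n\|$, the event \eqref{eq:dual} gives $q\tau\le2/\ell$. Given $\m L$, let $u$ now be uniform on the Voronoi cell of $n^{-5}\m L\Z^n$ and independent of $x$. As $|\det\m L|\le2v_n\le1$, Lemma~\ref{lem:tail} with $t=n$ gives $\|u\|\le n^{-4}$ outside a negligible event. Put
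\begin{align}
z=q\tau\nu-u,\qquad c=\m L(x+qe_n)-z,
\end{align}
so that $\|z\|\le3/\ell$ on these events.

The index of $\Gamma$ in $n^{-5}\Z^n$ is $n^{5n}p$, and $x$ is uniform on $n^{5(n-1)}$ distinct cosets. So, given $\m L$, the point $c$ has density at most $n^5p$ with respect to the uniform probability measure on the torus. Apply Parseval's identity, \eqref{eq:hi} and Markov's inequality. Except with admissible probability, $|Z_f^{\rm hi}(c)|\le n^{-20}$ for all $O(n^2)$ monomials $f$. Together with \eqref{eq:lo}, this gives
\begin{align}
Z_{f_v}(c)\ge Z^0_{f_v}(c)-O(n^{-18})\quad\text{for every unit vector }v,\qquad f_v(y)=\ip v{y+z}^2 .
\label{eq:approx}
\end{align}

The function $Z_f^0$ is the average of $Z_f$ over translations by $H$. Hence
\begin{align}
Z_{f_v}^0(c)=\frac{p\tau}{v_n}\sum_{j\in\Z}\int_{\B_1\cap H_j}f_v,\qquad H_j=\{y:\ip\nu y=\ip\nu u+jp\tau\}.
\end{align}
Keep only the indices with $0\le jp\tau\le1/(2n)$. Their number $j_0$ satisfies $j_0p\tau>1/(2n)$. Each of these slices is within $1/n$ of the origin, so its $(n-1)$-volume is at least $v_n$. On it, $\ip\nu{y+z}$ equals $t_j=(q+jp)\tau$, and $(j+1)p\tau n^{-5}\le t_j\le1$.

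Let $v_H$ be the projection of $v$ on $H$. The mean of $f_v$ over the slice is at least
\begin{align}
\frac{\|v_H\|^2}{2n}+\big(\ip{v_H}z+\ip v\nu t_j\big)^2\ge\frac{t_j^2}{32n}.
\end{align}
To see the inequality, use the first term if $\|v_H\|\ge t_j/4$ and the second term otherwise. Summing over $j$,
\begin{align}
Z^0_{f_v}(c)\ge\frac{(j_0p\tau)^3}{96n^{11}}\ge\frac{n^{-14}}{768}.
\end{align}
By \eqref{eq:approx}, $Z_{f_v}(c)>0$ for every unit $v$. So the points $y+z$ with $y\in(\m L\Gamma+c)\cap\B_1$ span $\R^n$. They belong to $\m L(\Gamma+x+qe_n)$ and have norm at most $1+3/\ell$. Since $\lambda\ge1$, this proves \eqref{eq:claim}.

\section{Counting Points in Moderately Conditioned Ellipsoids}
\label{app:count}

\begin{lemma}
\label{lem:count}
Fix $\varepsilon>0$. Let $\m B$ be nearly Haar, and let $E=\m G^{-1}\B_1$ have all semi-axes in $[n^{1/3},2\ell^6\sqrt n]$. Suppose that $M_d(E)\ge e^{\varepsilon n}$. Then there is $\kappa=\kappa(\varepsilon)>0$ such that the following hold outside a negligible event.
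\begin{itemize}
\item[(a)] The set $\mathcal Y=\m G\m B\Z^d\cap\B_1$ has at most $e^{O(\omega)}M_d(E)$ points. At most $e^{O(\omega)-\kappa n}M_d(E)$ of them lie in $\B_{1/2}$. For every unit $v$ and every $u\in[0,1]$, at most $e^{O(\omega)-\kappa u^2n}M_d(E)$ of them satisfy $\ip vy\ge u$.
\item[(b)] The ellipsoid $(1+1/\ell)E$ contains at least $e^{-O(\omega)}M_d(E)$ points of $\m B\Z^d$.
\end{itemize}
\end{lemma}

\begin{proof}
By conditioning on $\m V$ we may take $\m B=\m U$, after halving $\varepsilon$ and relaxing the bounds on the semi-axes by a factor $2$. In this case we prove the lemma with $\sqrt n\,\ell$ in place of $\omega$.

\emph{Moments.} Let $E'=\lambda E$ with $\lambda\in[\frac12,2]$, let $c\in E$, and let $Z$ count the points of $\m U\Z^d$ in $c+E'$. Note that $\B_1\subset E'$ and $c+E'\subset\B_n$. We claim that
\begin{align}
\E Z^k\le\big(n^{O(k)}M_d(E')\big)^k,\qquad 1\le k\le\sqrt n.
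\label{eq:moments}
\end{align}
Expand $Z^k$ as a sum over $k$-tuples. Condition on the restriction of $\m U$ to the span $F$ of the first $k-1$ vectors, and let $j=\dim F$. By induction on $k$, it suffices to bound the conditional mean of $Z$ by $n^{O(k)}M_d(E')$.

Write $a=a_F+a^\perp$ and $r=\|a^\perp\|\le n$. The function $\pi(r)=|E'\cap\B_r|/|\B_r|$ is nonincreasing and equals $1$ for $r\le1$. Conditionally, $\m Ua^\perp$ is uniform on a sphere of radius $r$ in a space of dimension $n-j$. Let $\eta=1/n$. By monotonicity of surface area for convex sets, it falls in any given ball of radius $\eta$ with probability at most $(\eta/r)^{n-j-1}$.

Add to $\m Ua$ an independent uniform point of $\B_\eta$. The sum has density at most $(\eta/r)^{n-j-1}/|\B_\eta|$. If $r\ge1$ and $\m Ua\in c+E'$, the sum lies in both $c+(1+\eta)E'$ and $\m Ua_F+\B_{(1+\eta)r}$. By \eqref{eq:BM}, the conditional probability of $\m Ua\in c+E'$ is then at most
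\begin{align}
e\,(r/\eta)^{j+1}\pi(r)\le e\,n^{2k}\pi(r).
\end{align}
The last bound is trivially valid for $r\le1$ as well.

Divide the vectors $a$ into $n^{O(k)}$ classes. In each class, $a_F$ lies in one ball of radius $\eta$, and $r$ lies either in one interval $[\rho,\rho+\eta]$ with $\rho\ge1$ or in $[0,1]$. In the latter case put $\rho=1$. By (P1) and (P2), a class has at most $N_d(\rho+2\eta)\le e^2N_d(\rho)$ members. Since $N_d(\rho)\pi(\rho)\le M_d(E')$, this proves \eqref{eq:moments}.

\emph{Proof of (a).} Use Markov's inequality with $k=\lfloor\sqrt n\rfloor$. It gives $Z\le e^{O(\sqrt n\ell)}M_d(E')$, except with probability $n^{-4n}$. Take a union bound over $\lambda\in n^{-1}\Z\cap[\frac12,2]$ and over $c$ in a $(1/n)$-net of $E$ in the norm $\|\cdot\|_E$, of size at most $(3n)^n$. Passing to these grids enlarges $\lambda$ by at most $2/n$, which costs a constant factor by (P4). So, by (P5), outside a negligible event,
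\begin{align}
\#\big(\m U\Z^d\cap(c+\lambda E)\big)\le e^{O(\sqrt n\ell)}\lambda^{2\kappa n}M_d(E)\quad\text{for all }c\in E,\ \lambda\in[\tfrac12,1],
\end{align}
with a suitable $\kappa>0$. The cap $\{y\in\B_1:\ip vy\ge u\}$ lies in the ball of radius $e^{-u^2/2}\ge\frac12$ about $uv$. All three bounds in (a) follow.

\emph{Proof of (b).} Now let $Z$ count the points of $\m U\Z^d$ in $E$. Let $\rho$ be the radius of $E$ in a uniformly random direction. For every $r$, (P2) gives
\begin{align}
h_d(r)|E\cap\B_r|=\E\,h_d(r)|\B_{\min(r,\rho)}|\le\E N_d(\min(r,\rho))\le\E N_d(\rho).
\end{align}
Since $\E Z=\E\,\#(\Z^d\cap\B_\rho)$, (P1) yields $\E Z\ge e^{-O(\sqrt n)}M_d(E)$. Combine this with \eqref{eq:moments} for $k=2$ and the Paley--Zygmund inequality. The set $\mathcal G$ of orthonormal matrices satisfying both $Z\ge\frac12\E Z$ and (a) has measure at least $e^{-O(\sqrt n)}$.

The set $\mathcal G$ is invariant under changing the sign of a column, so it has equal measure in the two components of $O(n)$. By (Q4), outside a negligible event there is $\m U_0\in\mathcal G$ with $\|\m U-\m U_0\|_F\le\ell$.

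Choose $a$ uniformly among the vectors of $\Z^d$ with $\m U_0a\in E$, and put $y=\m G\m U_0a$. For each unit $v$, the event $|\ip vy|\ge u$ has probability at most $e^{O(\sqrt n\ell)-\kappa u^2n}$. Hence $\ip vy^2$ has mean $O(\ell/\sqrt n)$, and the mean of $aa^T$ has operator norm $O(\ell^{13}\sqrt n)$. It follows that $\|(\m U-\m U_0)a\|^2$ has mean $O(\ell^{15}\sqrt n)$. At least half of these vectors therefore move by at most $n^{1/3}/(2\ell)$, and for them $\m Ua\in(1+1/\ell)E$.
\end{proof}

\section{Proof of Lemma~\ref{lem:many}}
\label{app:many}

Lemma~\ref{lem:count} supplies many lattice points once the shortest axes of $E$ are widened. We use Gaussian noise to bring some of these points into the original short axes. We do so separately in each parity class, which will give linear independence.

\subsection{Construction}

Assume that $E$ has semi-axes $s_1\le\dots\le s_n$ along the coordinate axes. Call coordinate $i$ \emph{thin} if $s_i<n^{0.4}$, and let $m$ be the number of thin coordinates. If $m=0$, then $E$ contains every column of $\m U$. So assume $m\ge1$.

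By (P3), a radius that nearly attains $M(E)$ is at least $c_0\sqrt n$, and hence $|E|\ge e^{-O(n)}$. On the other hand, $|E|\le v_n(\ell^6\sqrt n)^nn^{-0.1m}$. Thus $m=O(n\ln\ell/\ell)$. With $A=\exp(\ell^{3/4})$, this gives
\begin{align}
\ell^m=e^{O(\omega)},\qquad v_mn^{m/2}=e^{O(\omega)},\qquad A^m=e^{o(n)},
\label{eq:m}
\end{align}
where each equality is a two-sided estimate.

Put $d=n-\lceil\omega\rceil$. For $r\le\ell^6\sqrt n$, the minimizer $s$ in $N_d(r)$ satisfies $\vartheta(s)=O(\ell^6)$. So $N(r)\le e^{o(n)}N_d(r)$ in this range, and $M_d(E)\ge e^{\varepsilon n-o(n)}$.

Let $E_1$ and $E_2$ be obtained from $E$ by setting all thin semi-axes to $\ell^8n^{0.4}$ and to $n^{0.4}/A$, respectively. Put $M_*=M_d(E_1)$. Multiplying each thin coordinate by $n^{0.4}/s_i$ maps $E\cap\B_r$ into $E_1\cap\B_{r+n^{0.4}}$. Take $r\ge c_0\sqrt n$ nearly attaining $M_d(E)$, so that $h_d(r+n^{0.4})\ge e^{-o(n)}h_d(r)$. This and (P4) give
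\begin{align}
M_*\ge e^{\varepsilon n-o(n)}\prod_{i\le m}\frac{n^{0.4}}{s_i},\qquad M_d(E_2)\ge(A\ell^8)^{-m}M_*\ge e^{\varepsilon n/2}.
\label{eq:Mstar}
\end{align}

Let $\m W$ and $\m X$ be independent $m\times n$ standard Gaussian matrices, independent of $\m U$. The matrices
\begin{align}
\m B_1=\m U+\frac1{\ell\sqrt n}\begin{bmatrix}\m W\\ \m 0\end{bmatrix},\qquad
\m B_2=\m B_1+n^{-0.6}\begin{bmatrix}\m X\\ \m 0\end{bmatrix}
\end{align}
are nearly Haar. Let $\m Y$ consist of the first $m$ rows of $n^{0.6}\m B_2$. Thus $\m Y$ equals $\m X$ plus a function of $(\m U,\m W)$. We call $\m U$, together with the first $d$ columns of $\m W$ and $\m X$, the \emph{first stage}. Define
\begin{align}
S=\{a\in\Z^d:\m B_1a\in(1+3/\ell)E_1\},\qquad S_2=\{a\in\Z^d:\m B_2a\in(1+2/\ell)E_2\}.
\end{align}
A \emph{parity class} is a set $\mathcal P=\{a\in\Z^d:\ip wa\equiv b \bmod 2\}$ with $w\in\{0,1\}^d\setminus\{0\}$ and $b\in\{0,1\}$.

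The following two properties of the first stage hold outside a negligible event. The first does not involve $\m X$.
\begin{itemize}
\item[(i)] Every $a\in S$ has $\|a\|\le2\ell^6\sqrt n$, and Lemma~\ref{lem:count}(a) holds for $\m B_1$ and $(1+3/\ell)E_1$, with $M_*$ in the bounds.
\item[(ii)] We have $S_2\subset S$, and $\#(S_2\cap\mathcal P)\ge e^{-O(\omega)}A^{-m}M_*$ for every parity class $\mathcal P$.
\end{itemize}
For the inclusion in (ii), note that $E_2\subset E_1$, and that $n^{-0.6}\|\m Xa\|\le\ell^{6.5}n^{0.4}$ when $\|a\|\le2\ell^6\sqrt n$. For the count, apply Lemma~\ref{lem:count}(b) to $\m B_2$ and $E_2$, and choose $j$ with $w_j=1$. For each vector $a$ so obtained, both $a$ and $a+e_j$ lie in $S_2$, and one of them lies in $\mathcal P$. This assignment is at most two-to-one, so \eqref{eq:m} and \eqref{eq:Mstar} give the bound.

Fix a parity class $\mathcal P$. Put $b_i=s_in^{0.1}/A$, and define on $\R^m$
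\begin{align}
\psi(c)=\prod_{i\le m}\frac{\sqrt n}{b_i}\Big(1-\frac{|c_i|}{b_i}\Big)_+,\qquad
g(c)=\frac1{M_*}\sum_{a\in S\cap\mathcal P}\psi(\m Ya+c).
\end{align}
By \eqref{eq:m} and \eqref{eq:Mstar},
\begin{align}
0\le\hat\psi\le\int\psi=n^{m/2},\qquad\int\hat\psi=\psi(0)\le e^{-\varepsilon n+o(n)}M_*.
\label{eq:psi}
\end{align}
Let $q=\lfloor n^{0.4}/A\rfloor$ and $j>d$. Then
\begin{align}
g(q\m Ye_j)\ne0\ \Longrightarrow\ \|\m B_2(a+qe_j)\|_E\le1+4/\ell\ \text{ for some }a\in\mathcal P.
\label{eq:hit}
\end{align}
Indeed, the thin part of this vector has $E$-norm at most $\sqrt{m/n}/A$. The remaining part has $E$-norm at most $1+3/\ell+1/A$.

Finally, let $\varphi(t)=M_*^{-1}\sum_{a\in S\cap\mathcal P}\ee(\ip ta)$, regarded as a function on $\R^d/\Z^d$. Then
\begin{align}
g(c)=\int_{\R^m}\hat\psi(\chi)\,\varphi(\m Y^T\chi)\,\ee(\ip\chi c)\,d\chi .
\end{align}
Write $g=g_{\rm lo}+g_{\rm hi}$, where the two terms are the integrals over $\|\chi\|\le\ell$ and over $\|\chi\|>\ell$.

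\subsection{Additive Energy}

Fix $C>1$, and condition on $(\m U,\m W)$ satisfying (i). Let $\beta=\ell^{-7}$, and obtain $\varphi_1$ from $\varphi$ by multiplying the term $a$ by $e^{2\pi^2\beta^2\|a\|^2}=e^{o(n)}$. Then $\varphi=\varphi_1*\gamma_\beta$, so $|\varphi|^2\le|\varphi_1|^2*\gamma_\beta$. We show that, for some fixed integer $k=k(C,\varepsilon)$,
\begin{align}
\int|\varphi_1|^2\le\frac{e^{o(n)}}{M_*},\qquad\int|\varphi_1|^{2k}\le\frac{e^{-(C+3)n}}{M_*}.
\label{eq:energy}
\end{align}
The first bound follows from Parseval's identity and (i).

For the second, let $\mathcal Y\subset\B_1$ be the linear image of $S$ from Lemma~\ref{lem:count}(a). Let $\nu$ give mass $1/M_*$ to each of its points. Integrating the cap bound gives
\begin{align}
\int e^{\ip\xi y}d\nu(y)\le e^{o(n)}(1+\|\xi\|)\,e^{\|\xi\|^2/(4\kappa n)}.
\end{align}
The bound on $\B_{1/2}$ gives $\int e^{-2tn\|y\|^2}d\nu\le e^{o(n)-tn/2}$ for $0<t\le\kappa$. By the Cauchy--Schwarz inequality, for $\|x\|=O(1)$,
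\begin{align}
\int e^{-tn\|x+y\|^2}d\nu(y)\le e^{o(n)-tn/4}\,e^{-(t-2t^2/\kappa)n\|x\|^2}.
\end{align}
The numbers $t_i=\kappa/(4i)$ satisfy $t_i-2t_i^2/\kappa\ge t_{i+1}$. Start from $1_{\B_1}(y)\le e^{t_1n(1-\|y\|^2)}$ and apply the last display $k-1$ times. For $\|x\|\le k$ we obtain
\begin{align}
\nu^{*(k-1)}(x+\B_1)\le\exp\Big(o(n)+t_1n-\frac n4\sum_{i<k}t_i\Big)\le e^{o(n)+\kappa n/4}\,k^{-\kappa n/16}.
\end{align}

Now $\int|\varphi_1|^{2k}$ is at most $e^{o(n)}M_*^{-2k}$ times the number of solutions of $y_1+\dots+y_k=y_1'+\dots+y_k'$ in $\mathcal Y$. Fix the $y_i'$. Then $y_1+\dots+y_{k-1}$ lies in a prescribed unit ball, and $y_k$ is determined by the other terms. Thus
\begin{align}
\int|\varphi_1|^{2k}\le e^{o(n)+\kappa n/4}\,k^{-\kappa n/16}/M_* ,
\end{align}
and a large fixed $k$ gives \eqref{eq:energy}.

\subsection{High Frequencies}

Let $\eta=\min(\varepsilon/2,1/(2k))$. We show that, with probability at least $1-2e^{-Cn}$ over $\m X$,
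\begin{align}
\int|g_{\rm hi}(c)|^2dc\le2n^{m/2}e^{-\eta n}.
\label{eq:ghi}
\end{align}
Write $|\varphi_1|^2=F_1+F_2$, where $F_1$ is the part on which $|\varphi_1|\le e^{-\eta n}$. By \eqref{eq:psi}, the left side of \eqref{eq:ghi} is at most $n^{m/2}(I_1+I_2)$, with
\begin{align}
I_i=\int_{\|\chi\|>\ell}\hat\psi(\chi)\,(F_i*\gamma_\beta)(\m Y^T\chi)\,d\chi .
\end{align}

Fix an integer $r$ and frequencies $\chi_1,\dots,\chi_r$. Call the index $i$ \emph{new} if $\|\sum_{l\le i}u_l\chi_l\|>\ell$ for all integers $|u_l|\le\ell^8$ with $u_i\ne0$. Call it \emph{old} otherwise. For each new $i$, take the first $d$ coordinates of $\m Y^T\chi_i$, add independent noise with density $\gamma_\beta$, and reduce modulo $\Z^d$. We claim that the resulting vectors have joint density at most $e$.

Different coordinates use different columns of $\m X$, so they are independent. By Fourier expansion, the joint density in one coordinate is at most
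\begin{align}
\sum_u\exp\Big(-2\pi^2\Big\|\sum_iu_i\chi_i\Big\|^2-2\pi^2\beta^2\|u\|^2\Big)
\le1+(2\ell^8+1)^re^{-2\pi^2\ell^2}+O(1/\beta)^re^{-\pi^2\ell^2}\le1+\frac1n .
\end{align}
Here $u$ ranges over integer vectors supported on the new indices. The two error terms correspond to $0<\|u\|_\infty\le\ell^8$ and to $\|u\|_\infty>\ell^8$. This proves the claim.

A single frequency with $\|\chi\|>\ell$ is new. By \eqref{eq:energy},
\begin{align}
\int F_2\le e^{(2k-2)\eta n}\int|\varphi_1|^{2k}\le e^{-(C+2)n}/M_* .
\end{align}
Hence $\E I_2\le e\,\psi(0)\int F_2\le e^{-(C+1)n}$, and $\Pr(I_2>e^{-\eta n})\le e^{-Cn}$.

For $I_1$, expand $\E I_1^r$ and split the integral according to the set of new indices. For a given pattern, the expectation of the product is at most $e$, times a factor $\int F_1$ for each new index and a factor $\sup F_1\le e^{-2\eta n}$ for each old index. Now integrate $\chi_r,\dots,\chi_1$ in this order.

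By \eqref{eq:psi} and \eqref{eq:energy}, a new index contributes at most $\psi(0)\int F_1\le e^{-\varepsilon n+o(n)}$. An old frequency is confined by its predecessors to $(2\ell^8+1)^r$ balls of radius at most $\ell$. By \eqref{eq:m}, these have total $\hat\psi$-mass at most $e^{o(n)}$. Therefore $\E I_1^r\le e^{-2\eta rn+o(n)}$. A fixed $r>(C+1)/\eta$ gives $\Pr(I_1>e^{-\eta n})\le e^{-Cn}$, and \eqref{eq:ghi} follows.

\subsection{Low Frequencies}

Condition on a first stage satisfying (i), (ii) and \eqref{eq:ghi}. This determines $g$. We have $|\varphi|\le e^{O(\omega)}$. By \eqref{eq:m}, $g_{\rm lo}$ extends to an entire function on $\mathbb C^m$ with
\begin{align}
|g_{\rm lo}(c)|\le\exp\big(O(\omega)+2\pi\ell\,\|{\rm Im}\,c\|\big).
\label{eq:growth}
\end{align}

For $a\in S_2$ we have $\|\m Ya\|\le2n/A$, and the support of $\psi$ has radius at most $n/A$. So the term $a$ of $g$ is supported in the ball of radius $3n/A$ in $\R^m$. By \eqref{eq:m}, this ball has volume $n^{m/2}A^{-m}e^{O(\omega)}$. By (ii), the mean of $g$ over the ball is at least $e^{-O(\omega)}$. By \eqref{eq:ghi}, the mean of $|g_{\rm hi}|$ is at most $e^{-\eta n/2+o(n)}$. Hence there is a point $c_*\in\R^m$ with
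\begin{align}
\|c_*\|\le3n/A,\qquad|g_{\rm lo}(c_*)|\ge e^{-O(\omega)}.
\label{eq:cstar}
\end{align}

Fix a real unit vector $v$, and put $f(z)=g_{\rm lo}(c_*+zv)$ and $\rho=6n/A$. By the three-circles theorem, $L(r)=\ln\max_{|z|\le r}|f(z)|$ is convex in $\ln r$. By \eqref{eq:cstar} and \eqref{eq:growth}, $L(\rho)\ge-O(\omega)$ and $L(n/\ell^2)\le O(\omega)$. The logarithms of these two radii differ by at least $\frac12\ell^{3/4}$. So
\begin{align}
L(12\rho)-L(\rho)=O(\omega\ell^{-3/4}).
\end{align}
Let $z_0$ attain $L(\rho)$, and apply (Q5) to $f(z_0+z)/f(z_0)$ with radius $R=2\rho$ and parameter $n^{-4}$. Note that $4e+1<12$. We obtain
\begin{align}
|f(t)|\ge\exp\big(-O(\omega\ell^{1/4})\big)=e^{-o(n)}
\label{eq:minmod}
\end{align}
for all $t\in[0,\rho]$ outside a set of length at most $n^{-2}$. This bound is uniform in $v$.

\subsection{The Reserved Columns}

Given the first stage, the vectors $c=q\m Ye_j$ with $j>d$ are independent. Each is Gaussian, with a mean $\bar c$ of norm at most $n/A$ and covariance $\sigma^2\m I$, where
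\begin{align}
\frac{\sqrt n}{2A\ell}\le\sigma=q\sqrt{1+n^{0.2}/\ell^2}\le\frac{\sqrt n}A .
\end{align}
Its density is at most $\sigma^{-m}\le e^{o(n)}n^{-m/2}$. By \eqref{eq:ghi} and Markov's inequality, $|g_{\rm hi}(c)|\le e^{-\eta n/4}$, except with probability at most $1/n$.

Write $c=c_*+tv$ with $t>0$ and $\|v\|=1$. Except with exponentially small probability, $\|c-\bar c\|\le2\sigma\sqrt n$, and then $t\le\rho$. Given $v$, the density of $t$ is proportional to
\begin{align}
t^{m-1}\exp\Big(-\frac{\|c_*+tv-\bar c\|^2}{2\sigma^2}\Big).
\end{align}
For $t\le\rho$, this expression drops by at most a factor $e$ on $[t,t+1/n]$. So the density is at most $en$ on $[0,\rho]$. By \eqref{eq:minmod}, $|g_{\rm lo}(c)|\ge e^{-o(n)}$, except with probability $O(1/n)$. Altogether,
\begin{align}
\Pr\big(g(q\m Ye_j)=0\mid\text{first stage}\big)=O(1/n).
\label{eq:try}
\end{align}

There are fewer than $2^{n+1}$ parity classes. Hence (i), (ii) and \eqref{eq:ghi} hold for all of them, except with probability $2^{n+2}e^{-Cn}$ plus a negligible term. Condition on such a first stage, and fix a nonzero $w\in\{0,1\}^d$. By \eqref{eq:try} and independence, except with probability $O(1/n)^{n-d}$, some $j>d$ satisfies the hypothesis of \eqref{eq:hit} for both parity classes of $w$. Since $(n-d)\ell\ge n\sqrt\ell$, the union of these exceptional events over $w$ is negligible.

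For such a $j$, subtract the two vectors $a+qe_j$ given by \eqref{eq:hit}. The difference lies in $\Z^d$ and has odd inner product with $w$. As $w$ is arbitrary, these differences span $(\Z/2\Z)^d$, and so they span $\R^d$. Thus the span of
\begin{align}
\{a\in\Z^n:\|\m B_2a\|_E\le1+4/\ell\}
\end{align}
contains $e_1,\dots,e_d$. Since $C$ was arbitrary, this fails with negligible probability.

The law of $\m B_2$ is invariant under permutations of its columns, so the same holds for the last $d$ coordinate vectors. Since $2d\ge n$, the span is all of $\R^n$ outside a negligible event. The lemma now follows from \eqref{eq:transfer}.

\end{document}
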